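\documentclass[10pt,a4paper]{amsart}
\usepackage{mathrsfs, amssymb, longtable}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[body={15cm, 24cm}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathscr L^d}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\dd}{\mathbf d}
\newcommand{\Tloc}{\tilde T^{\mathrm{loc}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{Cap}

\title[Minimum time under short-range congestion]{The minimum time function of a crowd\\ with short-range congestion}
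\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the time-optimal control of a crowd in the space of probability measures on $\R^d$, when the speed of each agent is limited by $V(K_\eps*\mu)$ and the interaction range $\eps$ tends to zero. The kernel $K$ is even, nonnegative, Lipschitz, decaying and positive at the origin. The speed law $V$ is Lipschitz, nonincreasing and bounded away from zero. The agents obey a possibly nonholonomic constraint which is small-time locally controllable, the initial datum has compact support, and either $d\ge2$ or $rV(r)$ is concave. We prove that, for every closed target, the minimum time converges to that of a local problem with convex dynamics and speed limit $\bar V(\rho/\theta)$. Here $r\bar V(r)$ is the concave envelope of $rV(r)$, and $\theta\ge1$ is the capacity of the kernel per unit volume. The formal value $\theta=1$ is correct if and only if $K$ has nonnegative Fourier transform. If the agents count their neighbours in a ball, $\theta$ is $2^d$ times the optimal sphere packing density. The same limit governs the evacuation time of $N$ agents when $N\eps^d/\log N\to\infty$.
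\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A large population of agents in $\R^d$ can be described at time $t$ by a probability measure $\mu_t$. In the model of Cavagnari and Marigonda \cite{CM}, a planner chooses the velocities of the agents subject to a constraint which may be both \emph{nonholonomic} and \emph{nonlocal}:
\[\partial_t\mu_t+\mathrm{div}(v_t\mu_t)=0,\qquad v_t(x)\in F(\mu_t,x)\quad\text{for a.e. $t$ and $\mu_t$-a.e. $x$}.\]
The planner wants to bring $\mu_t$ to a given set $\tilde S$ of measures as soon as possible. Continuing the study of the case without interactions \cite{CMNP}, the paper \cite{CM} relates the continuity of the resulting \emph{minimum time function} to the small-time local attainability of $\tilde S$. The interaction enters that analysis only through the Lipschitz constant of $F$.
\par\medskip\par
For pedestrians, one of the motivations of \cite{CM}, the basic interaction is \emph{congestion}: an agent surrounded by many others cannot move fast. This leads to
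\begin{equation}\label{eq:F}
F_\eps(\mu,x)=V\big(K_\eps*\mu(x)\big)\,f(x)U,\qquad K_\eps(z)=\eps^{-d}K(z/\eps),
\end{equation}
where $f(x)U$ is the set of velocities of an isolated agent, $V$ is a nonincreasing speed law, and $K$ is a kernel of integral one. Speed limits of this form appear in nonlocal pedestrian models \cite{CGL} and in minimal-time mean field games \cite{MaS}. The range $\eps$ is usually much smaller than the size of the crowd. The Lipschitz constant of $F_\eps$ is then of order $\eps^{-d-1}$, and Gr\"onwall estimates give no information. It is customary in this regime to replace $K_\eps*\mu$ by the density $\rho$ of $\mu$, obtaining the speed limit $V(\rho)$ of local models such as that of Hughes \cite{Hu}.
\par\medskip\par
The aim of this paper is to find the true limit of the minimum time as $\eps\to0$. The assumptions are listed in Hypothesis \ref{HP}. The main ones are that $K$ is even with $K(0)>0$, that $\inf V>0$, that an isolated agent is small-time locally controllable, and that either $d\ge2$ or the flux $rV(r)$ is concave. Define
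\begin{equation}\label{eq:theta}
\theta:=\inf_{R>0}\frac1{R^d}\,\sup\left\{2\nu(\R^d)-\iint K(x-y)\,d\nu(x)\,d\nu(y):\ \nu\ge0,\ \supp\nu\subseteq[0,R]^d\right\},
\end{equation}
and let $r\bar V(r)$ be the concave envelope of $rV(r)$. Our main result, Theorem \ref{thm:main}, states that for every compactly supported initial datum and every closed target the minimum time for \eqref{eq:F} converges to the minimum time for the local constraint
\begin{equation}\label{eq:Flim}
v_t(x)\in\bar V\big(\rho_t(x)/\theta\big)\,f(x)U.
\end{equation}
The target is reached exactly, and it may consist of a single measure. The admissible trajectories converge as well (Proposition \ref{prop:compact} and Theorem \ref{thm:recovery}).

Thus the kernel survives in the limit through a single number, which depends neither on the speed law nor on the nonholonomic constraint. Under the same assumptions we obtain the following consequences.
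\begin{itemize}
\item We have $\theta\ge1$, with equality if and only if the Fourier transform $\widehat K$ is nonnegative. If $\widehat K$ takes a negative value and $V$ is not constant, the customary local model strictly overestimates the limit for some initial datum and some target defined by one observable (Proposition \ref{prop:gap}).
\item If $K$ is the normalized indicator function of a ball, the limit holds with $\theta=2^d\Delta_d$, where $\Delta_d$ is the optimal sphere packing density (Corollary \ref{cor:ball}). In the plane, an optimally steered crowd therefore moves as if its density were divided by $2\pi/\sqrt3\approx3.63$.
\item The trajectories of \eqref{eq:Flim} form a convex set. For the convex targets of \cite{CM}, the limit minimum time has convex sublevel sets.
\item The evacuation time of $N$ agents has the same limit, provided that $\eps\to0$ and $N\eps^d/\log N\to\infty$ (Corollary \ref{cor:N}).
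\end{itemize}
\par\medskip\par
The passage from nonlocal to local speed laws has been studied extensively for conservation laws without controls. It may fail for general kernels \cite{CCS}, while positive results are available in dimension one for one-sided kernels, see \cite{BS,CCMS}. In time-optimal control of measures, \cite{DMR} computes minimal times for localized controls without interactions, and \cite{AK} proves $\Gamma$-convergence of the minimum time under regular perturbations of a nonlocal vector field. Homogenization of optimal transport with local density constraints is treated in \cite{GK}. The packing constant appears in \cite{BB} in the limit of a static problem with hard-sphere cost. We are not aware of earlier results on the singular limit of \eqref{eq:F}.

The static facts that we use about $\theta$ are essentially known. The supremum in \eqref{eq:theta} is a capacity in the sense of potential theory \cite{Fu}. It is also the \emph{maximum diversity} of Leinster, Meckes and Roff \cite{LM,LR}, whose maximization theorem contains Lemma \ref{lemma:cap} below. Its relation with packings comes from the theorem of Motzkin and Straus \cite{MoS}. The link between the sign of $\widehat K$ and the formation of clusters is known in statistical mechanics \cite{LLWL,Su}. The use of concavity to regularize a curve of measures is borrowed from \cite{DNS}.

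These facts quickly give the lower bound on the time. Most of the work goes into the upper bound, where an arbitrary trajectory of \eqref{eq:Flim} has to be followed while respecting the nonlocal constraint exactly. We arrange the crowd into periodic patterns at scale $\eps$, which travel almost rigidly in fast and slow lanes. The flow distorts the patterns, so they have to be rebuilt many times. Small-time local controllability makes the total time spent on rebuilding negligible.
\par\medskip\par
Section \ref{sec:notation} contains the notation, and Section \ref{sec:adm} introduces the nonlocal and the local trajectories. Section \ref{sec:cap} is devoted to the constant $\theta$. In Section \ref{sec:limit} we prove the convergence of the trajectories, and in Section \ref{sec:mintime} that of the minimum time. Section \ref{sec:final} compares the limit with the customary local model.

\section{Preliminaries and notation}\label{sec:notation}

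We refer to \cite{AGS} for optimal transport and to \cite{AuF} for set-valued analysis. The following symbols are used throughout.

{\small\begin{longtable}{lp{11.8cm}}
$B(x,r)$&the open ball of center $x$ and radius $r$;\\
$\Leb$, $\omega_d$&the Lebesgue measure on $\R^d$, and the volume of $B(0,1)$;\\
$\mathscr M_c$, $\mathscr P_c$&the finite nonnegative, respectively probability, Borel measures on $\R^d$ with compact support;\\
$\mathscr P_p$&the $p$-Wasserstein space on $\R^d$, $1\le p<\infty$, with distance $W_p$;\\
$W_\infty(\mu,\nu)$&the least essential supremum of $|x-y|$ among the couplings of two measures $\mu,\nu\in\mathscr M_c$ of equal mass;\\
$g\sharp\mu$, $\mu|_A$&the push-forward of $\mu$ by $g$, and the restriction of $\mu$ to $A$;\\
$\mathsf t_z\mu$&the translate of $\mu$ by the vector $z$;\\
$e_t$&the evaluation map $e_t(\gamma)=\gamma(t)$ on continuous paths;\\
$k_\eps$&the rescaled kernel $k_\eps(z)=\eps^{-d}k(z/\eps)$;\\
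$k^\chi$&the enlarged kernel $k^\chi(z)=\max\{k(z'):\,|z'-z|\le\chi|z|\}$;\\
$\widehat K(\xi)$&the Fourier transform $\int K(z)\cos(\xi\cdot z)\,dz$ of an even kernel;\\
$\rho_\mu(x)$&the upper density $\limsup_{n\to\infty}\omega_d^{-1}n^d\mu(B(x,1/n))\in[0,+\infty]$.
\end{longtable}}

Rescaling and enlarging a kernel commute. By the differentiation theorem for measures, $\rho_\mu$ is the density of the absolutely continuous part of $\mu$, and $\rho_\mu=+\infty$ almost everywhere with respect to the singular part. Tilings of $\R^d$ are always made of disjoint half-open cubes.

\begin{definition}[Curves of measures]
A \emph{curve} is a family $\bmu=\{\mu_t\}_{t\in I}\subseteq\mathscr M_c$ of measures of equal mass, defined on a compact interval $I$ and continuous for $W_\infty$. We set
\[\dd(\bmu,\bmu'):=\sup_{t\in I}W_\infty(\mu_t,\mu'_t).\]
Time intervals are translated freely. If $I=[0,T]$ and $0<c\le1$, the \emph{slowed curve} is $\bmu^{[c]}:=\{\mu_{ct}\}_{t\in[0,T/c]}$.
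\end{definition}

The Hausdorff distance between the supports of two measures is at most their $W_\infty$-distance. Hence the supports along a curve vary continuously, and their union is compact.

\section{Admissible trajectories}\label{sec:adm}

The following assumptions are in force unless otherwise stated.

\begin{hypothesis}\label{HP}
\begin{enumerate}\item[]
\item The map $f\in C^2(\R^d;\R^{d\times m})$ has bounded first derivatives. The set $U\subseteq\R^m$ is compact, convex, and contains $0$.
\item For every compact $\Omega\subseteq\R^d$ and $\tau>0$ there is $\delta>0$ such that, whenever $x,y\in\Omega$ and $|x-y|\le\delta$, some solution of $\dot\gamma\in f(\gamma)U$ satisfies $\gamma(0)=x$ and $\gamma(\tau)=y$.
\item The function $V:[0,+\infty[\,\to\R$ is Lipschitz and nonincreasing, with $V(0)=1$ and $V_\infty:=\inf V>0$.
\item The kernel $K:\R^d\to\R$ is Lipschitz and even, $K(0)>0$, $\int K\,dx=1$, and $0\le K(z)\le C(1+|z|)^{-d_0}$ for some $C>0$ and $d_0>d$.
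\item Either $d\ge2$, or $r\mapsto rV(r)$ is concave.
\end{enumerate}
\end{hypothesis}

Item (2) holds in the isotropic case $f(x)U=\overline{B(0,1)}$. By the Chow--Rashevskii theorem \cite{ABB}, it also holds when $0$ is interior to $U$ and the columns of $f$ are smooth and bracket generating. A positive lower bound on the speed, as in (3), is also assumed in \cite{MaS}.

\begin{definition}[Relaxed speed law]
Let $\Lambda$ be the set of pairs $(a,b)\in\R^2$ such that $rV(r)\le a+br$ for all $r\ge0$. We set $\bar V(0):=1$ and
\[\bar V(r):=\inf_{(a,b)\in\Lambda}\Big(\frac ar+b\Big),\qquad 0<r\le+\infty.\]
\end{definition}

Thus $r\bar V(r)$ is the least concave majorant of $rV(r)$. Every $(a,b)\in\Lambda$ has $a\ge0$ and $b\ge V_\infty$, and $(r,V(r))\in\Lambda$ for all $r\ge0$. It follows that $\bar V$ is continuous and nonincreasing on $[0,+\infty]$, and that
\begin{equation}\label{eq:Vbar}
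V\le\bar V\le1,\qquad \bar V(+\infty)=V_\infty,\qquad c\,\bar V(cr)\le\bar V(r)\quad\text{for }0<c\le1.
\end{equation}

\begin{definition}[Admissible trajectories]\label{def:adm}
Let $\sigma:I\times\R^d\to[0,1]$ be Borel. A curve $\bmu$ \emph{obeys the speed limit} $\sigma$ if there is a Borel control $u:I\times\R^d\to\R^m$ with $u(t,x)\in\sigma(t,x)U$ such that
\[\partial_t\mu_t+\mathrm{div}\big(f\,u(t,\cdot)\,\mu_t\big)=0\]
in the sense of distributions. Given $\eps,\vartheta>0$, we write
\begin{itemize}
\item $\bmu\in\mathcal A^\eps$ if $\bmu$ obeys the speed limit $V(K_\eps*\mu_t(x))$;
\item $\bmu\in\mathcal B^\vartheta$ if $\bmu$ obeys the speed limit $\bar V(\rho_{\mu_t}(x)/\vartheta)$.
\end{itemize}
A curve is \emph{slow} if it obeys the speed limit $V_\infty$.
\end{definition}

It is enough to check the inclusion for a.e. $t$ and $\mu_t$-a.e. $x$, since we may set $u=0$ elsewhere. Because $0\in U$, a curve obeying a speed limit obeys every larger one. In particular, slow curves belong to all the classes $\mathcal A^\eps$ and $\mathcal B^\vartheta$. Each class is stable under restriction and concatenation.

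\begin{proposition}[Superposition principle]\label{prop:SP}
A curve $\bmu$ obeys the speed limit $\sigma$ if and only if $\mu_t=e_t\sharp\bet$ for all $t$, where $\bet$ is a finite measure concentrated on absolutely continuous solutions of $\dot\gamma\in\sigma(t,\gamma)f(\gamma)U$. Given a control $u$ for $\bmu$, we can choose $\bet$ concentrated on solutions of $\dot\gamma=f(\gamma)u(t,\gamma)$.
\end{proposition}
\begin{proof}
The existence of $\bet$ is \cite[Theorem 8.2.1]{AGS}. Conversely, as in \cite{CM}, the conditional mean $v(t,x)$ of $\dot\gamma(t)$ given $\gamma(t)=x$ solves the continuity equation. It belongs to the convex set $\sigma(t,x)f(x)U$. Let $u(t,x)$ be the element of least norm of $\sigma(t,x)U$ with $f(x)u(t,x)=v(t,x)$.
\end{proof}

We say that $\bet$ \emph{represents} $\bmu$. By Gr\"onwall's lemma, the trajectories of bounded duration which start in a given compact set remain in a common compact set, and they are equi-Lipschitz for $W_\infty$. These bounds do not depend on the speed limit.

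\begin{lemma}[Linear form of the local constraint]\label{lemma:linear}
Let $\mu\in\mathscr M_c$, and let $\sigma:\R^d\to[0,1]$ be Borel. Then $\sigma\le\bar V(\rho_\mu/\vartheta)$ holds $\mu$-a.e. if and only if
\begin{equation}\label{eq:linear}
\sigma\mu\le a\vartheta\Leb+b\mu\qquad\text{for all }(a,b)\in\Lambda.
\end{equation}
Consequently, a convex combination of two curves of $\mathcal B^\vartheta$ defined on the same interval belongs to $\mathcal B^\vartheta$.
\end{lemma}
\begin{proof}
The absolutely continuous part of \eqref{eq:linear} says that $\sigma\rho_\mu\le a\vartheta+b\rho_\mu$ almost everywhere. The singular part says that $\sigma\le b$ almost everywhere for the singular part of $\mu$. The equivalence follows by taking the infimum over a countable dense subset of $\Lambda$.

Given two curves with speed limits $\sigma_i$ and controls $u_i$, take the same convex combination of the triples $(\mu^i_t,\sigma_i\mu^i_t,u_i\mu^i_t)$. This preserves \eqref{eq:linear}, the continuity equation, and the inclusion $u\in\sigma U$.
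\end{proof}

\begin{lemma}[Small-time attainability, uniformly in $\eps$]\label{lemma:bridge}
For every compact $\Omega$ and $\tau>0$ there is $\delta>0$ with the following property. If $\mu,\nu\in\mathscr M_c$ have equal mass, are supported in $\Omega$ and satisfy $W_\infty(\mu,\nu)\le\delta$, then there is a slow curve of duration $\tau$ from $\mu$ to $\nu$.
\end{lemma}
\begin{proof}
Take $\delta$ from Hypothesis \ref{HP}(2) for the time $V_\infty\tau$. Consider the solutions of $\dot\gamma\in V_\infty f(\gamma)U$ on $[0,\tau]$ which start in $\Omega$. They form a compact set, and their endpoints cover all the pairs $(x,y)\in\Omega^2$ with $|x-y|\le\delta$. Hence there is a Borel choice $(x,y)\mapsto\gamma_{x,y}$ of such a solution joining $x$ to $y$. Push an optimal coupling of $\mu$ and $\nu$ forward by this map, and apply Proposition \ref{prop:SP}.
\end{proof}

\section{The capacity of the kernel}\label{sec:cap}

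\begin{definition}[Capacity]
For a compact set $A\subseteq\R^d$ we define
\[E(\nu):=\iint K(x-y)\,d\nu(x)\,d\nu(y),\qquad \capa(A):=\sup\{2\nu(A)-E(\nu):\,\nu\in\mathscr M_c,\ \supp\nu\subseteq A\}.\]
With $C_R:=[0,R]^d$, formula \eqref{eq:theta} reads $\theta=\inf_{R>0}R^{-d}\capa(C_R)$.
\end{definition}

The next lemma is a form of \cite[Theorem 7.1]{LR}. We include a short proof. Its two parts will give the two bounds on the minimum time.

\begin{lemma}[Equilibrium measures]\label{lemma:cap}
Let $A$ be compact and nonempty.
\begin{enumerate}
\item $\capa(A)$ is finite. There is a measure $\nu$ on $A$, of mass $\capa(A)$, with $K*\nu=1$ on $\supp\nu$.
\item For every $\mu\in\mathscr M_c$ we have $\displaystyle\int_A\frac{d\mu}{K*\mu}\le\capa(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Fix $\delta_0>0$ with $K(z)\ge K(0)/2$ for $|z|\le\delta_0$. Split $A$ into $n$ Borel sets of diameter at most $\delta_0$. Then $E(\nu)\ge K(0)\nu(A)^2/(2n)$. So the supremum is finite, and it is attained by weak compactness. Compare a maximizer $\nu$ with $(1+t\varphi)\nu$, for continuous $\varphi$ and small $|t|$. This gives $K*\nu=1$ $\nu$-a.e., hence on $\supp\nu$. Therefore $E(\nu)=\nu(A)=\capa(A)$.

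(2) The function $p=K*\mu$ is continuous and positive on $\supp\mu$. Set $\nu=p^{-1}\mu|_A$. Since $K$ is even and nonnegative,
\[E(\nu)\le\iint_{A\times A}\frac{K(x-y)}2\left(\frac1{p(x)^2}+\frac1{p(y)^2}\right)d\mu(x)\,d\mu(y)\le\int_A\frac{d\mu}{p}=\nu(A).\]
Hence $\nu(A)\le2\nu(A)-E(\nu)\le\capa(A)$.
\end{proof}

\begin{lemma}[Periodic patterns]\label{lemma:crystal}
For every $\kappa\in\,]0,1[$ there are $\chi\in\,]0,1/2]$ and a nonnegative, locally finite, lattice-periodic measure $\lambda$, with mass per unit volume at least $(1-\kappa)\theta$, such that
\[K^\chi*\lambda\le1\quad\text{on }\supp\lambda.\]
\end{lemma}
\begin{proof}
Let $R,G\ge1$, and let $\nu_R$ be the measure of Lemma \ref{lemma:cap}(1) for $C_R$. Let $\lambda_0$ be the sum of its translates by the vectors of $(R+G)\mathbb Z^d$. The mass of $\lambda_0$ per unit volume is at least $\theta R^d/(R+G)^d$.

Since $K*\nu_R=1$ on $\supp\nu_R$, every set of diameter at most $\delta_0$ has $\nu_R$-mass at most $2/K(0)$. So the $\lambda_0$-mass of a unit cube is bounded independently of $R$ and $G$. For $\chi\le1/2$ we have
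\[K^\chi(z)\le C(1+|z|/2)^{-d_0},\qquad K^\chi(z)\le K(z)+\chi\,\mathrm{Lip}(K)|z|.\]
Let $x\in\supp\lambda_0$. Use the second bound for the copy of $\nu_R$ whose support contains $x$. Use the first for the other copies, which are at distance at least $G$ from $x$. We obtain
\[K^\chi*\lambda_0(x)\le M:=1+\chi\,\mathrm{Lip}(K)\sqrt d\,R\capa(C_R)+C_1G^{d-d_0},\]
with $C_1$ depending only on $K$. Choose $G$ large, then $R$ large, then $\chi$ small, and set $\lambda=\lambda_0/M$.
\end{proof}

\begin{proposition}[The value of $\theta$]\label{prop:theta}
We have $1\le\theta<+\infty$. Moreover, $\theta=1$ if and only if $\widehat K\ge0$.
\end{proposition}
\begin{proof}
Finiteness follows from Lemma \ref{lemma:cap}. The choice $\nu=\Leb|_{C_R}$ gives $\capa(C_R)\ge R^d$, so $\theta\ge1$.

Suppose $\widehat K(\xi)<0$, and let $g(x)=1+\cos(\xi\cdot x+\omega)$ with $\omega\in[0,2\pi]$. Then $K*g(x)=1+\widehat K(\xi)\cos(\xi\cdot x+\omega)$. Testing with $tg\Leb|_{C_R}$, $t>0$, gives
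\[\capa(C_R)\ge\int_{C_R}\big(2tg-t^2g\,(K*g)\big)\,dx.\]
The average of the right-hand side over $\omega$ is $R^d\big(2t-t^2(1+\widehat K(\xi)/2)\big)$. Optimizing in $t$ yields $\theta\ge(1+\widehat K(\xi)/2)^{-1}>1$.

Suppose $\widehat K\ge0$, so that $E$ is nonnegative on signed measures. Given $\kappa\in\,]0,1[$, choose $G$ with $\int_{B(0,G)}K\,dx\ge1-\kappa$. The measure $\nu'=(1-\kappa)^{-1}\Leb|_{[-G,R+G]^d}$ satisfies $K*\nu'\ge1$ on $C_R$. For every $\nu\ge0$ on $C_R$, the inequality $E(\nu-\nu')\ge0$ gives
\[2\nu(C_R)-E(\nu)\le2\int K*\nu'\,d\nu-E(\nu)\le E(\nu')\le\frac{(R+2G)^d}{(1-\kappa)^2}.\]
Divide by $R^d$, and let $R\to\infty$ and then $\kappa\to0$.
\end{proof}

\section{Limits of admissible trajectories}\label{sec:limit}

We first show that no choice of the controls can do better than \eqref{eq:Flim}.

\begin{proposition}[Compactness]\label{prop:compact}
Let $\eps_n\to0$, and let $\bmu^n\in\mathcal A^{\eps_n}$ be curves of probability measures on $[0,T]$ whose initial data are supported in a fixed compact set. Then a subsequence converges in $W_p$, uniformly in time and for every $p<\infty$, to a curve $\bmu\in\mathcal B^\theta$.
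\end{proposition}
\begin{proof}
The curves are supported in a common compact set and are equi-Lipschitz for $W_\infty$. By the Ascoli--Arzel\`a theorem, a subsequence converges as stated. The limit $\bmu$ is Lipschitz for $W_\infty$, by lower semicontinuity of this distance.

Let $\sigma_n(t,x)=V(K_{\eps_n}*\mu^n_t(x))$, and let $u_n$ be the controls. The pairs $(\sigma_n,u_n)$ take values in the compact convex set $\{(s,w):\,0\le s\le1,\ w\in sU\}$. Along a further subsequence, the measures $(\sigma_n,u_n)\mu^n_t\,dt$ therefore converge weakly to $(\sigma,u)\mu_t\,dt$, where $(\sigma,u)$ takes values in the same set. The continuity equation passes to the limit, so $\bmu$ obeys the speed limit $\sigma$.

Fix $(a,b)\in\Lambda$ and $R>0$. On $\supp\mu^n_t$ we have $\sigma_n-b\le a/(K_{\eps_n}*\mu^n_t)$. Tile $\R^d$ by coordinate cubes $Q$ of side $\eps_nR$. Rescaling Lemma \ref{lemma:cap}(2) gives, for every nonnegative $\varphi\in C_c(\R^d)$ and every $t$,
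\[\int\varphi\,(\sigma_n-b)\,d\mu^n_t\le a\,\eps_n^d\capa(C_R)\sum_Q\sup_Q\varphi.\]
The right-hand side tends to $aR^{-d}\capa(C_R)\int\varphi\,dx$. Multiply by a nonnegative continuous function of $t$, integrate, pass to the limit, and take the infimum over $R$. We find that
\[\int\varphi\,(\sigma-b)\,d\mu_t\le a\theta\int\varphi\,dx\qquad\text{for a.e. }t.\]
Using countably many $\varphi$ and $(a,b)$, we get \eqref{eq:linear} with $\vartheta=\theta$ for a.e. $t$. Lemma \ref{lemma:linear} concludes the proof.
\end{proof}

The converse requires constructions on several scales. The next definition lets us treat one scale at a time.

\begin{definition}[Realizable curves]
For a curve $\bmu$, let $\dd_\eps(\bmu)$ be the infimum of $\dd(\bmu,\bmu')$ over the curves $\bmu'\in\mathcal A^\eps$ with the same mass and the same interval. We call $\bmu$ \emph{realizable} if $\dd_\eps(\bmu)\to0$ as $\eps\to0$.
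\end{definition}

\begin{lemma}[Distant groups]\label{lemma:distant}
For all small $\eps$, let $\bmu^{\eps,1},\dots,\bmu^{\eps,n}\in\mathcal A^\eps$ be defined on $[0,T]$, with masses and supports bounded independently of $\eps$. Suppose that at every time their supports are at mutual distance at least $\delta>0$. Then $\dd_\eps(\sum_i\bmu^{\eps,i})\to0$.
\end{lemma}
\begin{proof}
On the support of one group, the other groups contribute at most $\zeta_\eps=C\delta^{-d_0}\eps^{d_0-d}$ to the convolution with $K_\eps$. For all $r\ge0$,
\[V(r+\zeta_\eps)\ge c_\eps V(r),\qquad c_\eps:=1-\mathrm{Lip}(V)\,\zeta_\eps/V_\infty.\]
So the sum, slowed by the factor $c_\eps$, belongs to $\mathcal A^\eps$. Since $c_\eps\to1$ and the curves are equi-Lipschitz, its restriction to $[0,T]$ is at distance $o(1)$ from the sum.
\end{proof}

\begin{lemma}[Operations on realizable curves]\label{lemma:operations}
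A curve $\bmu$ is realizable in each of the following cases.
\begin{enumerate}
\item[(R1)] It is a $\dd$-limit of realizable curves.
\item[(R2)] It is a concatenation of finitely many realizable curves.
\item[(R3)] It is a finite sum of realizable curves whose supports are pairwise disjoint at every time.
\item[(R4)] The curve $\bmu^{[c]}$ is realizable for a sequence of values $c\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(R1) holds because $\dd_\eps$ is $1$-Lipschitz with respect to $\dd$.

For (R2) it is enough to consider two pieces. Choose approximations of both in $\mathcal A^\eps$. The $W_\infty$-distance from the end of the first to the start of the second tends to zero. By Lemma \ref{lemma:bridge} we can join them by a slow curve whose duration tends to zero. Concatenate the three curves and cut the result to the original duration. The error tends to zero because the curves are equi-Lipschitz.

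In (R3), by compactness, the mutual distances of the supports have a positive lower bound. The same is true of their approximations for small $\eps$, so Lemma \ref{lemma:distant} applies.

For (R4), restrict $\bmu^{[c]}$ to the original interval and use (R1).
\end{proof}

The following lemma is the central construction. It is the only place where Hypothesis \ref{HP}(5) enters. We write $\exp(tw)$ for the flow of a vector field $w$.

\begin{lemma}[Patterns moving in lanes]\label{lemma:lanes}
Let $\bar\rho>0$ and $0<s<\bar V(\bar\rho/\theta)$. Let $w=f(\cdot)u_0$ with $u_0\in U$, and suppose $w(x_0)\ne0$. Then $x_0$ has an open neighbourhood $O$ with the following property. Every curve
\[\mu_t=\exp(tsw)\sharp\mu_0,\qquad t\in[0,T],\]
such that $\mu_0\le\bar\rho\,\Leb$ and $\supp\mu_t\subseteq O$ for all $t$, is realizable.
\end{lemma}
\begin{proof}
\textbf{1. }\emph{Choice of the phases.} Take $r>\bar\rho/\theta$ with $s<\bar V(r)$. The concave envelope of a function of one variable is the supremum of its chords. Hence $r$ is a convex combination $\sum_ip_ir_i$ of at most two numbers $r_i\ge0$ with $\sum_ip_ir_iV(r_i)>sr$. If $rV(r)$ is concave, we use the single number $r_1=r$. Set $\alpha_i=p_ir_i/r$, and discard any index with $\alpha_i=0$. Then
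\[\sum_i\alpha_i=1,\qquad\sum_i\alpha_iV(r_i)>s,\qquad\sum_i\frac{\alpha_i}{r_i}\le\frac1r<\frac\theta{\bar\rho}.\]
We perturb the $\alpha_i$ to positive rational numbers with sum one, keeping $\sum_i\alpha_iV(r_i)>s$ and $\sum_i\alpha_i/r_i<\theta/\bar\rho$. Then we choose speeds $0<s_i\le V(r_i)$ and a number $\kappa\in\,]0,1[$ such that
\begin{equation}\label{eq:phases}
\sum_i\alpha_is_i=s,\qquad\sum_i\beta_i<1,\qquad\text{where }\beta_i:=\frac{\alpha_i\bar\rho}{(1-\kappa)^3\theta r_i}.
\end{equation}
Phase $i$ will carry the fraction $\alpha_i$ of the mass in the fraction $\beta_i$ of the volume. Let $\lambda$ and $\chi$ be given by Lemma \ref{lemma:crystal} for this $\kappa$.
\par\medskip\par
\textbf{2. }\emph{Straightening.} Put $e=w(x_0)$, and define $\Psi(y'+te)=\exp(tw)(x_0+y')$ for $y'\perp e$. Then $D\Psi(0)=\mathrm{Id}$ and $D\Psi\,e=w\circ\Psi$. Choose an open ball $B_0$ centered at $0$ on which $\|D\Psi-\mathrm{Id}\|\le\chi$ and $\det D\Psi\le(1-\kappa)^{-1}$. For $y,z\in B_0$ we have
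\begin{equation}\label{eq:distortion}
|\Psi(y)-\Psi(z)-(y-z)|\le\chi|y-z|,\qquad\text{hence}\qquad K_\eps(\Psi(y)-\Psi(z))\le K^\chi_\eps(y-z).
\end{equation}
Thus $\Psi$ is a bi-Lipschitz diffeomorphism from $B_0$ onto $O:=\Psi(B_0)$. A curve as in the statement has the form $\mu_t=\Psi\sharp\,\mathsf t_{tse}\nu$, where $\nu\le(1-\kappa)^{-1}\bar\rho\,\Leb$ and all these translates are supported in a compact subset of $B_0$.
\par\medskip\par
\textbf{3. }\emph{Taking turns.} Suppose there are two phases, and write $\alpha_1=M_1/M$ with integers $M_1,M$. Split $\nu$ into $M$ groups equal to $\nu/M$, and split $[0,T]$ into $nM$ equal slots. During slot $k$, let group $j$ move with velocity $s_1e$ if $(j+k)\bmod M<M_1$, and with velocity $s_2e$ otherwise.

Over any $M$ consecutive slots, every group has mean velocity $se$. The resulting curve is thus within distance $|e|T/n$ of $\{\mathsf t_{tse}\nu\}$, and it stays in $B_0$ for large $n$. In each slot exactly $M_1$ groups have speed $s_1$. By (R1) and (R2), it remains to realize curves of the form
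\begin{equation}\label{eq:slot}
t\mapsto\sum_i\Psi\sharp\,\mathsf t_{ts_ie}\nu^i,\qquad \nu^i\le\frac{\alpha_i\bar\rho}{1-\kappa}\,\Leb,
\end{equation}
where all the translates are supported in a compact subset of $B_0$. If there is only one phase, $\bmu$ already has this form.
\par\medskip\par
\textbf{4. }\emph{Lanes.} Tile $\R^d$ by a grid of cubes of small side $\ell$, with one edge parallel to $e$. If there are two phases, then $d\ge2$, and we choose an edge direction $e'\perp e$. If there is one phase, let $e'$ be any edge direction. By \eqref{eq:phases} there are disjoint closed intervals $J_i\subseteq\,]0,1[$ of lengths $\beta_i$. In each cube $Q$, let $Q^i$ be the slab where the coordinate along $e'$, rescaled to $[0,1[$, lies in $J_i$. By \eqref{eq:phases} and \eqref{eq:slot},
\[\nu^i(Q)\le(1-\kappa)^2\theta r_i\,\Leb(Q^i).\]

Set $\lambda_\eps(A)=\eps^d\lambda(A/\eps)$. Since $\lambda$ is periodic, for small $\eps$ we have $\lambda_\eps(Q^i)\ge(1-\kappa)^2\theta\,\Leb(Q^i)$ for each of the finitely many relevant cubes. Therefore
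\[\nu^i_\eps:=\sum_Q\frac{\nu^i(Q)}{\lambda_\eps(Q^i)}\,\lambda_\eps|_{Q^i}\le r_i\lambda_\eps,\qquad W_\infty(\nu^i_\eps,\nu^i)\le\sqrt d\,\ell.\]
In particular, $K^\chi_\eps*\nu^i_\eps\le r_i$ on $\supp\nu^i_\eps$.

Define $\mu^{\eps,i}_t=\Psi\sharp\,\mathsf t_{ts_ie}\nu^i_\eps$. For small $\ell$ these translates stay in $B_0$, so \eqref{eq:distortion} gives $K_\eps*\mu^{\eps,i}_t\le r_i$ on $\supp\mu^{\eps,i}_t$. The control of this curve is $s_iu_0\in V(r_i)U$. Hence $\bmu^{\eps,i}\in\mathcal A^\eps$.

When there are two phases, the lanes $\bigcup_QQ^1$ and $\bigcup_QQ^2$ are invariant under translations along $e$. Their distance is positive and independent of $\eps$. By Lemma \ref{lemma:distant}, $\dd_\eps(\sum_i\bmu^{\eps,i})\to0$. So, with one phase or two, the curve \eqref{eq:slot} has $\limsup_{\eps\to0}\dd_\eps\le2\sqrt d\,\ell$. We conclude by letting $\ell\to0$.
\end{proof}

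\begin{lemma}[Motion under a common control]\label{lemma:common}
Let $\bar\rho>0$ and $0<s<\bar V(\bar\rho/\theta)$. Let $u:[0,T]\to sU$ be measurable, and let $X_t$ be the flow of $\dot x=f(x)u(t)$. If $\mu_0\in\mathscr M_c$ and $\mu_t:=X_t\sharp\mu_0\le\bar\rho\,\Leb$ for all $t$, then $\bmu$ is realizable.
\end{lemma}
\begin{proof}
Since $\bar V$ is continuous, we are free to increase $\bar\rho$ slightly. Approximate $u$ in $L^1$ by piecewise constant controls with values in $sU$. The flows and their Jacobian determinants converge locally uniformly, so the density bound changes by a factor tending to one. By (R1) and (R2), we may assume $X_t=\exp(tsw)$, where $w=f(\cdot)u_0$ and $u_0\in U$.

Let $Z=\{w=0\}$. Move the part of $\mu_0$ at distance less than $\delta$ from $Z$ to nearest points of $Z$, and then apply the flow. This changes the curve by $O(\delta)$. The part on $Z$ is constant in time, hence realizable. The support of the remaining part never meets $Z$. By (R1) and (R3), we may assume that the compact set $\bigcup_t\supp\mu_t$ does not meet $Z$.

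Let $A$ be a compact neighbourhood of this set, disjoint from $Z$. Fix $\kappa>0$ so small that $\bar\rho':=(1-\kappa)^{-d-1}\bar\rho$ satisfies $s<\bar V(\bar\rho'/\theta)$. Cover $A$ by the neighbourhoods given by Lemma \ref{lemma:lanes} for $\bar\rho'$. Let $\delta'$ be a Lebesgue number of this cover.

Cut $\mu_0$ along a grid of cubes of side $\ell$. Contract each piece by the factor $1-\kappa$ towards the center of its cube, and then transport it by $X_t$. The pieces have disjoint supports at every time, because $X_t$ is injective. For small $\ell$, each piece stays in $A$ and has diameter less than $\delta'/2$. Its density is at most $\bar\rho'$, by uniform continuity of $\det DX_t$.

On every sufficiently short time interval, a piece stays in a single set of the cover. It is therefore realizable by Lemma \ref{lemma:lanes} and (R2). The sum of the pieces is realizable by (R3), and it converges to $\bmu$ as $\ell\to0$.
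\end{proof}

\begin{lemma}[Regular densities]\label{lemma:regular}
Let $\rho\in C_c([0,T]\times\R^d)$ be nonnegative, and let $u$ be Borel with $u\in\bar V(\rho/\theta)U$ everywhere. Suppose that $\rho$ and $\rho u$ are Lipschitz in $x$, uniformly in $t$, and that $\partial_t\rho+\mathrm{div}(\rho fu)=0$. Then the curve $\mu_t=\rho(t,\cdot)\Leb$ is realizable.
\end{lemma}
\begin{proof}
Fix $\kappa\in\,]0,1/2[$ and set $c=(1-\kappa)^{d+4}$. By (R4) it is enough to realize $\bmu^{[c]}$. Choose $r_0>0$ with $V(2r_0)\ge1-\kappa$. Then choose $h>0$ such that
\[|\rho(t,x)-\rho(t',x')|\le\kappa r_0\qquad\text{whenever }|t-t'|\le h,\ |x-x'|\le h.\]
The control $u$ may be irregular near the vacuum. We therefore introduce $\hat u=\rho u/\max\{\rho,r_0/2\}$. It equals $u$ where $\rho\ge r_0/2$, and $f\hat u$ is Lipschitz in $x$, uniformly in $t$.

By (R2), we may divide time into steps of a fixed small length $\tau\le h$ and work on one step, which we call $[0,\tau]$. The smallness conditions on $\tau$ below do not depend on the step or on the mesh $\ell$. Let $Y_t$ be the flow of $f\hat u$, and let $\bet$ represent $\bmu$ by integral curves of $fu$. We take $\tau$ so small that these curves and the orbits of $Y_t$ move by at most $h/4$ during the step.

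Tile $\R^d$ by cubes $Q$ of side $\ell<h/(4\sqrt d)$ and centers $x_Q$. Call $Q$ \emph{heavy} if $\rho_Q:=\rho(0,x_Q)\ge r_0$, and \emph{light} otherwise. There are finitely many heavy cubes.
\par\medskip\par
\textbf{1. }\emph{Light cubes.} Let $\bmu^L$ be the part of $\bmu$ carried by the paths which start in light cubes. These paths stay in $\{\rho\le2r_0\}$, and $\mu^L_t\le\mu_t$. Hence $\mu^L_t\le2r_0\Leb$, and $K_\eps*\mu^L_t\le2r_0$. Since $c\le V(2r_0)$, the curve $(\bmu^L)^{[c]}$ belongs to $\mathcal A^\eps$ for every $\eps$.
\par\medskip\par
\textbf{2. }\emph{Heavy cubes.} Let $Q$ be heavy. On $[0,\tau]\times B(x_Q,h)$ we have
\begin{equation}\label{eq:heavy}
(1-\kappa)\rho_Q\le\rho\le(1+\kappa)\rho_Q,\qquad u=\hat u.
\end{equation}
A path of $\bet$ which lies in $Y_t(Q)$ at some time $t$ stays in $B(x_Q,h)$ during the whole step. It is then an orbit of the flow $Y$, and it starts in $Q$. It follows that
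\[\mu_t=\mu^L_t+\sum_{Q\text{ heavy}}Y_t\sharp(\mu_0|_Q),\]
and that $\supp\mu^L_t$ does not meet the open sets $Y_t(\mathrm{int}\,Q)$ with $Q$ heavy.

We now give all the agents of $Q$ the control of its center. Let $u_Q(t)=u(t,Y_t(x_Q))$, and let $X^Q_t$ be the flow of $\dot x=f(x)u_Q(t)$. Let $g_Q$ be the homothety of center $x_Q$ and ratio $1-\kappa$, and set
\[\mu^Q_t:=(X^Q_t\circ g_Q)\sharp(\mu_0|_Q).\]
The map $Y_t^{-1}\circ X^Q_t$ fixes $x_Q$. Its difference from the identity has Lipschitz constant at most $C\tau$, with $C$ independent of $Q$ and $\ell$. For small $\tau$ it therefore moves the points of $\overline Q$ by less than $\kappa\ell/2$, which is the distance from $g_Q(\overline Q)$ to $\partial Q$. Hence
\begin{equation}\label{eq:inside}
\supp\mu^Q_t\subseteq Y_t(\mathrm{int}\,Q).
\end{equation}

For small $\tau$ we also have $\det DX^Q_t\ge1-\kappa$. By \eqref{eq:heavy}, this gives $\mu^Q_t\le\bar\rho_Q\Leb$ with $\bar\rho_Q:=(1-\kappa)^{-d-2}\rho_Q$. By \eqref{eq:heavy} and \eqref{eq:Vbar},
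\[c\,u_Q(t)\in c\,\bar V\big((1-\kappa)^{d+3}\bar\rho_Q/\theta\big)U\subseteq(1-\kappa)\bar V(\bar\rho_Q/\theta)U.\]
So $(\bmu^Q)^{[c]}$ is realizable by Lemma \ref{lemma:common}.
\par\medskip\par
\textbf{3. }\emph{Conclusion.} By \eqref{eq:inside} and (R3), the curve $(\bmu^L+\sum_Q\bmu^Q)^{[c]}$ is realizable. Its distance from $\bmu^{[c]}$ is at most the largest diameter of the sets $Y_t(Q)$, which is $O(\ell)$. We let $\ell\to0$ and use (R1).
\end{proof}

\begin{theorem}[Recovery of the local trajectories]\label{thm:recovery}
Assume Hypothesis \ref{HP}. Every curve $\bmu\in\mathcal B^\theta$ on $[0,T]$ is realizable. Moreover, if $W_\infty(\nu^\eps,\mu_0)\to0$, then for small $\eps$ there are times $T_\eps\ge T$ and curves $\bmu^\eps\in\mathcal A^\eps$ on $[0,T_\eps]$ such that
\[\mu^\eps_0=\nu^\eps,\qquad\mu^\eps_{T_\eps}=\mu_T,\qquad T_\eps\to T,\qquad\sup_{t\in[0,T]}W_\infty(\mu^\eps_t,\mu_t)\to0.\]
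\end{theorem}
\begin{proof}
An ordinary convolution of $\bmu$ need not respect the nonholonomic constraint. Instead, we spread the initial position of each agent and keep its control unchanged.

Fix $c\in\,]0,1[$. By (R4) and (R2), it is enough to realize $\bmu^{[c]}$ when $\bmu$ is defined on an interval $[0,\tau]$, with $\tau$ small in terms of $c$, $f$ and $U$. Let $\sigma(t,x)=\bar V(\rho_{\mu_t}(x)/\theta)$, let $u\in\sigma U$ be a control, and let $\bet$ represent $\bmu$ by integral curves of $fu$. For such a curve $\gamma$, let $X^\gamma_t$ be the flow of $\dot x=f(x)u(t,\gamma(t))$. It depends measurably on $\gamma$, and $X^\gamma_t(\gamma(0))=\gamma(t)$.

Fix a smooth probability density $k$ supported in $B(0,1)$, and let $\delta>0$. The image of $k_\delta(\cdot-\gamma(0))\Leb$ under $X^\gamma_t$ has density
\[p_\gamma(t,y)=k_\delta\big((X^\gamma_t)^{-1}(y)-\gamma(0)\big)\det D(X^\gamma_t)^{-1}(y).\]
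The map $(X^\gamma_t)^{-1}-\mathrm{Id}$ has Lipschitz constant at most $\chi:=C\tau$, with $C$ depending only on $f$ and $U$. Hence
\[p_\gamma(t,y)\le(1+\chi)^d\,k^\chi_\delta(y-\gamma(t)).\]
We take $\tau$ so small that $(1+\chi)^d\int k^\chi\,dx\le1/c$. This choice does not depend on $\delta$. Define
\[\rho=\int p_\gamma\,d\bet(\gamma),\qquad j=\int u(t,\gamma(t))\,p_\gamma\,d\bet(\gamma),\qquad g=\int\sigma(t,\gamma(t))\,p_\gamma\,d\bet(\gamma).\]
Since $f\in C^2$, for fixed $\delta$ the functions $p_\gamma$ are equi-Lipschitz in $(t,y)$ and supported in a common compact set. So $\rho$ is Lipschitz with compact support, and $j$ is Lipschitz in $y$, uniformly in $t$. By linearity $\partial_t\rho+\mathrm{div}(fj)=0$, and by convexity $j\in gU$.

Let $(a,b)\in\Lambda$. Restricting \eqref{eq:linear} to the set $\{\sigma>b\}$ gives $(\sigma-b)_+\mu_t\le a\theta\Leb$. Consequently
\[g(t,y)-b\rho(t,y)\le(1+\chi)^d\int(\sigma(t,x)-b)_+\,k^\chi_\delta(y-x)\,d\mu_t(x)\le\frac{a\theta}c.\]
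Thus $cg\le a\theta+b\rho$. Taking the infimum over $\Lambda$, we get $cj\in\rho\bar V(\rho/\theta)U$.

Hence the curve $\rho\Leb$, slowed by the factor $c$, satisfies the assumptions of Lemma \ref{lemma:regular}. Its control is $cj/\rho$ at the rescaled time, extended by zero where $\rho=0$. Its distance from $\bmu^{[c]}$ is $O(\delta)$. By (R1), $\bmu^{[c]}$ is realizable, and the first assertion follows.

For the second assertion, choose curves of $\mathcal A^\eps$ converging to $\bmu$. By Lemma \ref{lemma:bridge}, we can attach at the beginning a slow curve starting from $\nu^\eps$, and at the end a slow curve arriving at $\mu_T$, both of duration tending to zero.
\end{proof}

\section{The generalized minimum time function}\label{sec:mintime}

\begin{definition}[Minimum time functions]
Let $\tilde S$ be a closed subset of $\mathscr P_p$, for some $1\le p<\infty$. For $\mu\in\mathscr P_c$ we set
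\begin{align*}
\tilde T_\eps(\mu)&:=\inf\{T\ge0:\,\text{some }\bmu\in\mathcal A^\eps\text{ has }\mu_0=\mu\text{ and }\mu_T\in\tilde S\},\\
\Tloc_\vartheta(\mu)&:=\inf\{T\ge0:\,\text{some }\bmu\in\mathcal B^\vartheta\text{ has }\mu_0=\mu\text{ and }\mu_T\in\tilde S\},
\end{align*}
with $\inf\emptyset=+\infty$.
\end{definition}

This includes the \emph{generalized targets} of \cite{CM}. These are the convex sets defined by inequalities $\int\phi\,d\nu\le0$, where $\phi$ ranges over a family of bounded continuous observables.

Both functions are finite if $\tilde S$ contains some $\nu\in\mathscr P_c$. To see this, interpolate linearly along any coupling of $\mu$ and $\nu$, and apply Lemma \ref{lemma:bridge} finitely many times.

\begin{theorem}[Short-range limit of the minimum time]\label{thm:main}
Assume Hypothesis \ref{HP}, and let $\theta$ be given by \eqref{eq:theta}. Let $\tilde S\subseteq\mathscr P_p$ be closed, and let $\mu,\nu^\eps\in\mathscr P_c$.
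\begin{enumerate}
\item If the $\nu^\eps$ are supported in a fixed compact set and converge weakly to $\mu$, then
\[\liminf_{\eps\to0}\tilde T_\eps(\nu^\eps)\ge\Tloc_\theta(\mu).\]
\item If $W_\infty(\nu^\eps,\mu)\to0$, and in particular if $\nu^\eps=\mu$, then
\[\lim_{\eps\to0}\tilde T_\eps(\nu^\eps)=\Tloc_\theta(\mu).\]
\item If $\tilde S$ is convex, then the sublevel sets of $\Tloc_\theta$ are convex.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Suppose that the lower limit $T$ is finite. There are $\eps_n\to0$, $t_n\to T$ and $\bmu^n\in\mathcal A^{\eps_n}$ with $\mu^n_0=\nu^{\eps_n}$ and $\mu^n_{t_n}\in\tilde S$. Keep each curve constant from time $t_n$ to time $T+1$. By Proposition \ref{prop:compact}, a subsequence converges to some $\bmu\in\mathcal B^\theta$ with $\mu_0=\mu$. Since $\mu^n_{t_n}\to\mu_T$ in $W_p$, we have $\mu_T\in\tilde S$.

(2) Let $\bmu\in\mathcal B^\theta$ start from $\mu$ and satisfy $\mu_T\in\tilde S$. Theorem \ref{thm:recovery} gives $\tilde T_\eps(\nu^\eps)\le T_\eps$ with $T_\eps\to T$. Take the infimum over $T$ and use (1).

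(3) A trajectory may stop once it reaches $\tilde S$. So two initial data with minimum time less than $T$ can both be brought to $\tilde S$ at time exactly $T$. By Lemma \ref{lemma:linear}, the same is true of their convex combinations.
\end{proof}

In particular, for every compact $\Omega$, the functions $\tilde T_\eps$ converge to $\Tloc_\theta$ on the probability measures supported in $\Omega$, both pointwise and in the sense of $\Gamma$-convergence for $W_p$.
\par\medskip\par
We turn to finite populations, in a regime of moderate interaction in the spirit of \cite{Oe}. Let $S\subseteq\R^d$ be closed and nonempty, and consider the system
\begin{equation}\label{eq:N}
\dot x_i\in V\Big(\frac1N\sum_{j=1}^NK_{\eps_N}(x_i-x_j)\Big)f(x_i)U,\qquad x_i(0)=x^N_i,\qquad i=1,\dots,N.
\end{equation}
Its \emph{evacuation time} $T_N$ is the infimum of the times at which some solution has all the agents in $S$.

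\begin{corollary}[Evacuation time of $N$ agents]\label{cor:N}
Assume Hypothesis \ref{HP}, and let $\mu\in\mathscr P_c$. Suppose that $m^N:=\frac1N\sum_i\delta_{x^N_i}$ converges weakly to $\mu$, and that
\[\max_i\mathrm{dist}(x^N_i,\supp\mu)\to0,\qquad\eps_N\to0,\qquad\frac{N\eps_N^d}{\log N}\to\infty.\]
Then $T_N\to\Tloc_\theta(\mu)$, for the target $\tilde S=\{\nu\in\mathscr P_p:\,\supp\nu\subseteq S\}$. The assumptions on the initial positions hold almost surely for independent samples of $\mu$.
\end{corollary}
\begin{proof}
The empirical measure of a solution of \eqref{eq:N} belongs to $\mathcal A^{\eps_N}$, by Proposition \ref{prop:SP}. So the lower bound follows from Theorem \ref{thm:main}(1).

For the upper bound, Theorem \ref{thm:main}(2) provides curves $\bmu^N\in\mathcal A^{\eps_N}$ which start from $\mu$ and reach $\tilde S$ at times $t_N\to\Tloc_\theta(\mu)<\infty$. Let $\bet^N$ represent them. All their paths stay in a compact set $\Omega$.

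Fix $\tau,\kappa>0$ and a small $\delta>0$. Choose finitely many continuous functions $\psi_j\ge0$, with supports of diameter at most $\delta$, such that $\int\psi_j\,d\mu>0$ and $\sum_j\psi_j=1$ near $\supp\mu$. For large $N$, the measures
\[d\bet^N_i(\gamma):=\sum_j\frac{\psi_j(x^N_i)\,\psi_j(\gamma(0))}{\int\psi_j\,d\mu}\,d\bet^N(\gamma)\]
are probabilities. Since $\int\psi_j\,dm^N\to\int\psi_j\,d\mu$, they satisfy $\frac1N\sum_i\bet^N_i\le(1+\kappa)\bet^N$ for large $N$.

Draw independent paths $\gamma_i$ with laws $\bet^N_i$. Almost surely, $|\gamma_i(0)-x^N_i|\le\delta$ and $\gamma_i(t_N)\in S$. Set
\[Z(t,x)=\frac1N\sum_iK_{\eps_N}(x-\gamma_i(t)),\qquad P(t,x)=K_{\eps_N}*\mu^N_t(x).\]
Then $\mathbb EZ\le(1+\kappa)P$, and the summands of $Z$ take values in $[0,\beta]$, where $\beta=\|K\|_\infty/(N\eps_N^d)$. Choose $z>0$ with $e^z-1\le(1+\kappa)z$. Convexity of the exponential gives $\mathbb Ee^{zZ/\beta}\le\exp((e^z-1)\mathbb EZ/\beta)$. Hence, at each $(t,x)$,
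\[\mathbb P\big(Z>(1+\kappa)^2P+\kappa\big)\le e^{-z\kappa/\beta}.\]
By the assumption on $\eps_N$, this bound decays faster than any power of $N$.

Both $Z$ and $P$ have Lipschitz constant $O(\eps_N^{-d-1})$ in $(t,x)$. So it suffices to control them on a net of cardinality polynomial in $N$. For large $N$, a union bound gives a choice of the paths such that
\[Z\le(1+\kappa)^2P+2\kappa\qquad\text{on }[0,t_N]\times\Omega.\]
The paths $t\mapsto\gamma_i(c_\kappa t)$ then satisfy the differential inclusion in \eqref{eq:N}, where
\[c_\kappa:=\inf_{r\ge0}\frac{V((1+\kappa)^2r+2\kappa)}{V(r)}.\]

If $\delta$ is small enough, Hypothesis \ref{HP}(2) lets each agent first go from $x^N_i$ to $\gamma_i(0)$ in time $\tau$ under the speed limit $V_\infty$. Hence $T_N\le\tau+t_N/c_\kappa$. Since $V$ is continuous and has a positive limit at infinity, $c_\kappa\to1$ as $\kappa\to0$. We let $N\to\infty$ and then $\tau,\kappa\to0$.
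\end{proof}

\section{A brief comparison with the local model}\label{sec:final}

Replacing $K_\eps*\mu$ by the density of $\mu$ gives the speed limit $V(\rho)$. If $rV(r)$ is concave, the corresponding minimum time is $\Tloc_1$. In general it is at least $\Tloc_1$, because $V\le\bar V$. We now compare $\Tloc_1$ with the true limit $\Tloc_\theta$.

By \eqref{eq:Vbar}, for $0<\vartheta\le\vartheta'$ we have
\begin{equation}\label{eq:sandwich}
\Tloc_{\vartheta'}\le\Tloc_\vartheta\le\frac{\vartheta'}\vartheta\,\Tloc_{\vartheta'}.
\end{equation}

\begin{proposition}[Validity of the formal limit]\label{prop:gap}
Assume Hypothesis \ref{HP}, and suppose that $V$ is not constant. Then $\tilde T_\eps(\mu)\to\Tloc_1(\mu)$ for all $\mu\in\mathscr P_c$ and all closed targets if and only if $\widehat K\ge0$. If $\widehat K$ takes a negative value, then $\lim_{\eps\to0}\tilde T_\eps(\mu)<\Tloc_1(\mu)$ for some uniform distribution $\mu$ on a ball and some generalized target defined by one observable.
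\end{proposition}
\begin{proof}
If $\widehat K\ge0$, apply Theorem \ref{thm:main} and Proposition \ref{prop:theta}. Otherwise $\theta>1$. Since $\bar V$ has different limits at $0$ and at $+\infty$, there is $\rho_0>0$ with $\bar V(\rho_0/\theta)>\bar V(\rho_0)$.

Fix a unit vector $e$. The function $H(x)=\max_{u\in U}e\cdot f(x)u$ is continuous and nonnegative. By Hypothesis \ref{HP}(2), it is not identically zero. Let $A$ be a closed ball of volume $1/\rho_0$ centered at a point where $H>0$. Set $\mu=\rho_0\Leb|_A$ and $M=\int H\,d\mu>0$. Choose a bounded smooth function $\phi$ equal to $e\cdot x$ near $A$, and consider the targets
\[\tilde S_\zeta=\Big\{\nu\in\mathscr P_p:\,\int\phi\,d\nu\ge\int\phi\,d\mu+\zeta\Big\},\qquad\zeta>0.\]
It suffices to prove that, for every $\vartheta>0$, the minimum time to $\tilde S_\zeta$ satisfies
\begin{equation}\label{eq:rate}
\lim_{\zeta\to0}\frac{\zeta}{\Tloc_\vartheta(\mu)}=M\,\bar V(\rho_0/\vartheta).
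\end{equation}

Let $0<s<\bar V(\rho_0/\vartheta)$. By mollifying a Borel maximizer in the definition of $H$, we find a smooth compactly supported $u_0:\R^d\to U$ such that $M':=\int e\cdot fu_0\,d\mu$ is as close to $M$ as we wish. The flow of $sfu_0$ transports $\mu$ to measures of density at most $\rho_0(1+O(t))$. For a short time it thus defines a curve of $\mathcal B^\vartheta$, along which $\int\phi\,d\mu_t$ grows at rate $sM'+o(1)$. This gives the lower bound in \eqref{eq:rate}, and shows that $\Tloc_\vartheta(\mu)\to0$.

Conversely, let $\bmu\in\mathcal B^\vartheta$ start from $\mu$, and let $(a,b)\in\Lambda$. For small $t$ we have $W_\infty(\mu_t,\mu)\le Ct$. Lemma \ref{lemma:linear} then gives, for a.e. small $t$,
\[\frac d{dt}\int\phi\,d\mu_t\le a\vartheta\int_{A+\overline{B(0,Ct)}}H\,dx+b\int H\,d\mu_t=\Big(\frac{a\vartheta}{\rho_0}+b\Big)M+o(1).\]
The error tends to zero with $t$, uniformly with respect to $\bmu$. Taking the infimum over $\Lambda$ proves the upper bound in \eqref{eq:rate}.
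\end{proof}

\begin{remark}
By \eqref{eq:sandwich} we always have $\Tloc_1\le\theta\,\Tloc_\theta$, and the factor $\theta$ cannot be improved uniformly in $V$. Indeed, take $V(r)=\min\{1,V_\infty+(1-V_\infty)/r\}$, whose flux is concave, and $\rho_0=\theta$. By \eqref{eq:rate}, the ratio of the two times tends to $1/V(\theta)$. This approaches $\theta$ as $V_\infty\to0$.
\end{remark}

For Gaussian kernels, therefore, $\theta=1$. The answer is different for the simplest rule, in which each agent counts its neighbours within distance $\eps$. Let $N_r(A)$ be the largest number of points of $A$ with mutual distances at least $r$. The optimal sphere packing density is
\[\Delta_d=\lim_{R\to\infty}\omega_d(r/2)^d\,R^{-d}N_r(C_R),\]
which does not depend on $r$. The limit is also the infimum over $R>0$, because $N_r(C_{nR})\le n^dN_r(C_R)$ for integers $n\ge1$.

\begin{corollary}[Counting neighbours]\label{cor:ball}
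Assume items (1), (2), (3) and (5) of Hypothesis \ref{HP}. Define $\tilde T_\eps$ with the speed limit
\[V\left(\frac{\mu_t(B(x,\eps))}{\omega_d\,\eps^d}\right).\]
Then, for every $\mu\in\mathscr P_c$ and every closed target,
\[\lim_{\eps\to0}\tilde T_\eps(\mu)=\Tloc_\vartheta(\mu),\qquad\text{with }\vartheta=2^d\Delta_d.\]
\end{corollary}
\begin{proof}
Theorem \ref{thm:main} remains true without the normalization $\int K\,dx=1$. Indeed, if $J=\int K\,dx$, we can replace $(K,V)$ by $(K/J,V(J\,\cdot))$. This leaves $\mathcal A^\eps$ unchanged and multiplies $\theta$ by $J$, so it also leaves the limit \eqref{eq:Flim} unchanged.

Let $k$ be an even Lipschitz kernel with $\mathbf 1_{B(0,r_1)}\le k\le\mathbf 1_{B(0,r_2)}$. We claim that its capacity satisfies
\begin{equation}\label{eq:packing}
N_{r_2}(C_R)\le\capa(C_R)\le N_{r_1}(C_R).
\end{equation}
For the first inequality, test with the counting measure of an $r_2$-separated set. For the second, by continuity of $k$, it is enough to consider finitely supported measures $\nu=\sum_im_i\delta_{y_i}$. Consider the graph in which distinct $y_i,y_j$ are adjacent when $|y_i-y_j|<r_1$. The Motzkin--Straus theorem \cite{MoS} states that, for a graph with adjacency matrix $(a_{ij})$ and independence number $\alpha$, all nonnegative weights satisfy
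\[\sum_im_i^2+\sum_{i,j}a_{ij}m_im_j\ge\frac1\alpha\Big(\sum_im_i\Big)^2.\]
Here $\alpha\le N_{r_1}(C_R)$. So $E(\nu)\ge\nu(C_R)^2/N_{r_1}(C_R)$, which proves \eqref{eq:packing}.

Given $\kappa\in\,]0,1[$, choose even Lipschitz kernels $k_-$ and $k_+$ with
\[\mathbf 1_{B(0,1-\kappa)}\le k_-\le\mathbf 1_{B(0,1)}\le k_+\le\mathbf 1_{B(0,1+\kappa)}.\]
Since $V$ is nonincreasing, $\tilde T_\eps$ lies between the minimum times for the kernels $k_-/\omega_d$ and $k_+/\omega_d$. By \eqref{eq:packing}, the constants \eqref{eq:theta} of both kernels lie between $(1+\kappa)^{-d}2^d\Delta_d$ and $(1-\kappa)^{-d}2^d\Delta_d$. We apply Theorem \ref{thm:main} to them, use \eqref{eq:sandwich}, and let $\kappa\to0$.
\end{proof}

The constant $2^d\Delta_d$ equals $2$ on the line and $2\pi/\sqrt3$ in the plane, where the hexagonal packing is optimal. In space it equals $4\sqrt2\,\pi/3$, by the solution of the Kepler conjecture \cite{Ha}.

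\begin{remark}
Three situations are not covered by our results. If $V$ is not bounded away from zero, dense groups may jam and Lemma \ref{lemma:bridge} is no longer available. If $K$ is not even, the proof of Lemma \ref{lemma:cap} does not apply. If $d=1$ and $rV(r)$ is not concave, there is no room for two lanes. In this last case Proposition \ref{prop:compact} and Theorem \ref{thm:main}(1) still hold, but we do not know whether the lower bound is attained.
\end{remark}

\end{document}
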